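# Causal Discovery from Poisson Branching Structural Causal Models: The Minimax Sample Size at Every Count Level

Claude

*Autonomous unpublished manuscript*

## Abstract

Count records can be kept for small units or pooled into large ones. In the Poisson Branching Structural Causal Model (PB-SCM), pooling preserves the graph and its coefficients and changes only the count level $\mu$. Identifiability theory therefore cannot say whether large or small counts are better for causal discovery. We answer this question by determining, up to constant factors, the minimax number of samples needed to recover the skeleton and all identifiable directions. For bounded-degree graphs on $p$ vertices with coefficients at least $\alpha$, it is $\log p$ times a rate that passes through five regimes as $\mu$ grows:
$$\mu^{-1}\alpha^{-3},\qquad \mu^2\alpha^{-6},\qquad \alpha^{-6},\qquad \mu\alpha^{-4},\qquad \alpha^{-8}.$$
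The transitions occur at $\mu=\alpha,\ 1,\ \alpha^{-2},\ \alpha^{-4}$. The best count level is $\mu\asymp\alpha$, where most recorded counts are zero. We assume no faithfulness condition or overdispersion gap, and strong edges may coexist with weak ones.

## 1 Introduction

Event counts are a common input to causal discovery, and their size is often the analyst's choice. An online service can tabulate searches, ad views and purchases per user, per town or per country. The first table is mostly zeros and the last is nearly Gaussian. From which table is the causal graph easiest to learn?

The PB-SCM of Qiao et al. (2024) makes this question precise, because a sum of independent copies of a PB-SCM is a PB-SCM with the same graph and coefficients. Qiao et al. orient edges by detecting multiple directed paths with high-order cumulants, and they observe that these cumulants are hard to estimate. Xiang et al. (2024) identify the skeleton and further directions from the probability generating function. Later work treats latent confounders (Qiao et al. 2026) and other thinning operators and noise laws (Gao, Cai, and Hara 2026). These results concern identifiability or consistency. We know of no finite-sample upper or lower bound for recovering a PB-SCM graph.

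More is known for other models. Park and Raskutti (2015) give sufficient sample sizes for Poisson DAGs under an overdispersion gap. The optimal dependence on dimension and sparsity is known for equal-variance Gaussian models (Gao, Tai, and Aragam 2022) and for linear non-Gaussian models with fixed separation margins (Oh, Han, and Park 2026). Daskalakis, Kandiros, and Yao (2025) also track the weakest edge in the Gaussian case. Closest to our question is a study of pooled categorical data (arXiv:2612.47709), whose recovery thresholds involve the number of batches and the sum of inverse batch sizes. Analogues of these two scales appear in our large-count regimes.

In this work, we determine the joint dependence on the count level, the weakest edge, the dimension and the error probability for PB-SCM. Two small graphs, a triangle and a diamond, give the lower bound. The main difficulty is to show that no larger graph is harder. When counts are large, we do this through a separation theorem with sharp exponents and with constants independent of the dimension. We also show that, at the best count level, averages of polynomials of degree at most three cannot attain the optimal rate. This gives a statistical reason to use high-order information.

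## 2 Poisson Branching Structural Causal Model

We first specify the model class and the target of recovery, and then recall the cluster representation.

### 2.1 Problem Formulation

Let $G$ be a directed acyclic graph (DAG) on $V=\{1,\dots,p\}$, with parent sets $Pa(j)$ and child sets $Ch(j)$. A PB-SCM generates counts by
$$X_j=\sum_{i\in Pa(j)}\alpha_{ij}\circ X_i+\epsilon_j,\qquad \epsilon_j\sim\mathrm{Pois}(\mu_j).$$
Here $a\circ X$ is a sum of $X$ Bernoulli($a$) variables, and all noises and Bernoulli variables are independent. We write $m_j=\mathbb E X_j$ and set $\alpha_{ij}=0$ for non-edges.

**Definition 1 (Model class).** The class $\mathcal M(d,L,\alpha,\mu)$ consists of the PB-SCMs on $V$ in which every vertex has at most $d$ neighbours and
$$\alpha\le\alpha_{ij}\le 1-1/L\ \text{ on every edge},\qquad \mu\le\mu_j\le m_j\le L\mu\ \text{ at every vertex}.$$

We call $\mu$ the *count level*. We fix $d\ge2$ and $L\ge 2$. Constants $c,C$, and those implicit in $O(\cdot)$, $\lesssim$ and $\asymp$, depend only on $d$ and $L$.

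**Definition 2 (Pattern).** The *pattern* of $G$ is its skeleton together with all its colliders $i\to j\leftarrow l$, whether or not $i$ and $l$ are adjacent.

The pattern is finer than the Markov equivalence class, and nothing beyond it can be learned. To see this, define the *source tree* of a root as the root together with all vertices reached from it along paths whose later vertices have exactly one parent. *Rerooting* directs the edges of this tree away from another of its vertices.

**Remark 1.** Two DAGs have the same pattern if and only if they differ by rerooting source trees. For a model in $\mathcal M(d,L,\alpha,\mu)$, every rerooting of its graph carries a model in $\mathcal M(d,L^2,\alpha/L,\mu/L)$ with the same law.

**Goal:** Determine $N^*$, the least number of i.i.d. samples from which some estimator returns the true pattern with probability at least $1-\delta$ under every model in $\mathcal M(d,L,\alpha,\mu)$. The estimator may use $d,L,\alpha,\mu$ and $\delta$.

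### 2.2 Preliminary

Each of the $\epsilon_u$ exogenous events at $u$ founds a *cluster*, in which every event at $i$ independently triggers one event at each child $j$ with probability $\alpha_{ij}$. The events of a cluster correspond to distinct directed paths from $u$, and $X$ is the sum of all clusters.

For $W\subseteq V$ and a nonzero count vector $\mathbf k$ on $W$, let $\nu_W(\mathbf k)$ be the expected number of clusters whose counts on $W$ equal $\mathbf k$. Then $X_W$ is compound Poisson with jump intensities $\nu_W$. Writing $q_W(\mathbf k)=\mathbb P(X_W=\mathbf k)/\mathbb P(X_W=\mathbf 0)$, we have
$$\sum_{\mathbf k}q_W(\mathbf k)z^{\mathbf k}=\exp\sum_{\mathbf k\ne\mathbf 0}\nu_W(\mathbf k)z^{\mathbf k}. \tag{1}$$
We also use the factorial cumulant generating function $F(u)=\log\mathbb E\prod_i(1+u_i)^{X_i}$, which is a polynomial.

## 3 Sample Complexity

We first state the main result. Two examples then explain the rate and give the lower bound (Theorem 2). The upper bound divides into the case of small counts (Theorem 3) and the case of large counts (Theorem 4). All proofs are in the supplementary material.

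**Theorem 1 (Minimax sample size).** *There is an absolute constant $\alpha_0>0$ such that, for all $p\ge4$, $0<\delta\le1/10$, $0<\alpha\le\alpha_0$ and $\mu>0$,*
$$N^*\asymp R(\alpha,\mu)\log\frac p\delta,\qquad 
R(\alpha,\mu)=\begin{cases}\dfrac{(\mu+\alpha)^3}{\mu\alpha^6},&\mu\le1,\\[2mm] \alpha^{-6}+\min\{\mu\alpha^{-4},\alpha^{-8}\},&\mu>1.\end{cases}$$

| Count level | Order of $R$ | Hardest graph | Decisive evidence in that graph |
|---|---|---|---|
| $\mu\le\alpha$ | $\mu^{-1}\alpha^{-3}$ | triangle | one complete cluster |
| $\alpha\le\mu\le1$ | $\mu^2\alpha^{-6}$ | triangle | a fourth cumulant |
| $1\le\mu\le\alpha^{-2}$ | $\alpha^{-6}$ | triangle | variance minus mean |
| $\alpha^{-2}\le\mu\le\alpha^{-4}$ | $\mu\alpha^{-4}$ | diamond | a third cumulant |
| $\alpha^{-4}\le\mu$ | $\alpha^{-8}$ | diamond | variance minus mean |

The number of records required is smallest at $\mu\asymp\alpha$, where $R\asymp\alpha^{-4}$. If the cost is instead the total exposure $N\mu$, every $\mu\lesssim\alpha$ is optimal, with $\mu R\asymp\alpha^{-3}$. Pooling up to $\mu=1$ raises this to $\alpha^{-6}$.

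### 3.1 Motivating Example

Let $\alpha\le1/8$ and $a=2\alpha$. In both examples we choose the noise rates so that every mean equals $m=2\mu$. The models then satisfy the bounds of Definition 1.

To compute $F$, add one sink $w$ at a time. This replaces $u_i$ by $u_i+\alpha_{iw}u_w(1+u_i)$ and adds $\mu_wu_w$.

**Triangle.** Give $1\to2$ the coefficient $a$, and give $1\to3$ and $2\to3$ the coefficient $b=a/(1+a)$. Then
$$F/m=\sum_iu_i+a\sum_{i<j}u_iu_j+2ab\,u_1u_2u_3+ab^2u_3^2(1+u_1)(1+u_2). \tag{2}$$
Only the last term reveals which vertex is the sink. It comes from the two paths from 1 to 3.

**Diamond.** Give $1\to2$ and $1\to3$ the coefficient $a$, and give $2\to4$ and $3\to4$ the coefficient $b=a/(1+a^2)$. Then
$$F/m=\sum_iu_i+a(u_1+u_4)(u_2+u_3)+2ab\,u_1u_4+a^2u_2u_3+a^2b^2u_4^2+\cdots, \tag{3}$$
where the omitted monomials have degrees three to five and coefficients $O(\alpha^2)$. Up to degree two, only $a^2b^2u_4^2$ distinguishes the sink from the root.

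In either example, let $P_0$ be the law above, and let $P_1$ be obtained by exchanging the labels of the root and the sink. The two patterns differ. Put $H^2=\sum_x(\sqrt{P_0(x)}-\sqrt{P_1(x)})^2$.

**Theorem 2 (Indistinguishability).** *The following hold with absolute constants.*

*(i) For the triangle, $H^2\lesssim\min\{\mu\alpha^3,\ \alpha^6(1+\mu^{-2})\}$. For the diamond with $\mu\ge1$, $H^2\lesssim\alpha^8+\alpha^4/\mu$.*

*(ii) Let $f$ be a nonconstant polynomial in the counts. Then*
$$\frac{(\mathbb E_1f-\mathbb E_0f)^2}{\operatorname{Var}_0 f}\lesssim\begin{cases}\alpha^6(1+\mu^{-1})&\text{for the triangle, if }\deg f\le3,\\ \alpha^8&\text{for the diamond, if }\deg f\le2.\end{cases}$$

Part (ii) measures the price of low-order statistics. An average of a quadratic needs order $\alpha^{-8}$ samples to separate the diamonds by one standard error, at every count level. At $\mu=\alpha$, an average of a cubic needs order $\alpha^{-5}$ samples for the triangles, whereas $R\asymp\alpha^{-4}$.

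### 3.2 Recovery When Counts Are Small

When $\mu\le1$, all neighbours of a small vertex set are zero with probability bounded below. We can therefore remove their influence by looking at such records.

**Definition 3 (Probe).** A *probe* is a set $B$ with a count vector $\mathbf k$ of one of the following kinds, where $\mathbf e_i$ denotes a unit vector.

| $B$ | $\mathbf k$ | The probe is *active* if |
|---|---|---|
| a pair $\{i,j\}$ | $\mathbf e_i+\mathbf e_j$ | $i$ and $j$ are adjacent |
| an induced path $i-j-l$ | $\mathbf e_i+\mathbf e_j+\mathbf e_l$ | $j$ is not a collider on it |
| a triangle $\{i,j,l\}$ | $\mathbf e_i+2\mathbf e_j+\mathbf e_l$ | $j$ is its collider |

The active probes determine the pattern. Let $E_B$ be the set of edges inside $B$, and put $A_B=\prod_{e\in E_B}\alpha_e$ and $c_0=L^{-4d}$.

**Theorem 3 (Signal and background of a probe).** *If a probe is active, then $\nu_W(\mathbf k)\ge c_0\mu A_B$ for every $W\supseteq B$. If $W$ contains $B$ and all parents of its vertices, then:*

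*(i) $\nu_W(\mathbf k)=0$ for an inactive probe;*

*(ii) $\nu_W(\mathbf k)\le L\mu A_B$ for an adjacent pair;*

*(iii) $q_W(\mathbf k)\lesssim\mu\prod_{e\in E_B}(\mu+\alpha_e)$ for a path or a triangle.*

Reading local structure from the vanishing of such coefficients is an idea of Xiang et al. (2024). The optimal rate comes from comparing the signal with the background in (iii), which involves no edge outside $B$.

### 3.3 Recovery When Counts Are Large

When $\mu$ is large, zeros are exponentially rare and we turn to cumulants. A weak edge may now be masked by strong paths. Moreover, errors made along a causal order could accumulate with $p$. The next theorem shows that neither effect produces a pair of models closer than the two examples.

**Theorem 4 (Separation of patterns).** *There is $c_*=c_*(d,L)>0$ with the following property. Suppose the means and covariances of two models in $\mathcal M(d,L,\alpha,\mu)$ differ entrywise by at most $\eta\mu$. The models have the same pattern if either*

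*(a) $\eta\le c_*\alpha^4$; or*

*(b) $\eta\le c_*\alpha^3$ and their third joint cumulants differ entrywise by at most $c_*\alpha^2\mu$.*

All three exponents are sharp. The diamond shows this for $\alpha^4$ and $\alpha^2$, and the triangle shows it for $\alpha^3$.

## 4 Learning Causal Structure at the Optimal Rate

**Learning from Small Counts.** Estimate $q_W$ by ratios of empirical frequencies, and obtain $\hat\nu_W$ by taking the formal logarithm in (1). Only coefficients of degree at most four are needed. We use pair probes for the skeleton and the other probes for directions.

**Learning from Large Counts.** For independent records $X,X',X'',X'''$, the variables
$$X_i,\qquad (X_i-X_i')(X_j-X_j''),\qquad (X_i-X_i')(X_j-X_j'')(X_l-X_l''') \tag{4}$$
are unbiased for the mean, the covariance and the third cumulant. We split the data into groups of four and estimate these expectations by the median of means.

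**Algorithm 1: Pattern recovery**

1. If $\mu\le1$:
   - For each pair, compute $\hat w_{ij}=\mu^{-1}\min_W\hat\nu_W(\mathbf e_i+\mathbf e_j)$ over $W\supseteq\{i,j\}$ with $|W|\le2d+2$. Join $i$ and $j$ if $\hat w_{ij}\ge c_0\alpha/2$.
   - For each path or triangle probe, let $W$ be $B$ together with its neighbours. Declare the probe active if $\hat\nu_W(\mathbf k)\ge\frac{c_0}{16L^3}\,\mu\prod_{e\in E_B}\hat w_e$. Return the resulting pattern.
2. If $1<\mu<\alpha^{-4}$, return the pattern of a model in the class that matches the estimated means and covariances within $c_*\alpha^3\mu/2$, and the estimated third cumulants within $c_*\alpha^2\mu/2$.
3. If $\mu\ge\alpha^{-4}$, return the pattern of a model in the class that matches the estimated means and covariances within $c_*\alpha^4\mu/2$.

The output is arbitrary if a step is undefined or the estimated skeleton has a vertex of degree above $d$.

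**Theorem 5 (Guarantee).** *Algorithm 1 returns the true pattern with probability at least $1-\delta$ whenever $N\ge C\,R(\alpha,\mu)\log(p/\delta)$.*

**Complexity Analysis.** Step 1 takes $O(Np^{2d+2})$ operations. Steps 2 and 3 search over graphs, and we do not claim a polynomial running time for them.

## 5 Conclusion

The count level has no effect on what is identifiable in a PB-SCM, but it changes the cost of identification by powers of the weakest coefficient. We determined this cost at every level and found that sparse records, with $\mu\asymp\alpha$, are the most informative. The results are theoretical, and we have not optimized their constants. The sharp dependence on $d$ and $L$, and an efficient optimal algorithm for large counts, remain open.

# Supplementary Material

## A Proof of Remark 1

Rerooting changes parent sets only inside source trees, where each vertex has at most one parent before and after. It therefore preserves the pattern.

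Conversely, let $G'$ have the same pattern as $G$. Vertices with at least two parents have the same parents in both graphs. If $v$ lies outside the source trees and has a single parent $s$, then $s$ also lies outside them. By induction along a causal order, $s$ keeps its parents, so $s\to v$ in $G'$. Since $v$ is not a collider, it keeps its parent set too. The remaining edges are those of the source trees. An orientation of a tree without colliders points away from a single vertex.

For the law, suppose a root $i$ is the only parent of $j$. The pair has $F=m_iu_i+m_ju_j+\alpha_{ij}m_iu_iu_j$. As Qiao et al. (2024) observed, the same function arises with $j$ as the root, with coefficient and noise rate
$$\hat\alpha_{ji}=\alpha_{ij}m_i/m_j=1-\mu_j/m_j,\qquad \hat\mu_i=m_i(1-\alpha_{ij}).$$
These satisfy $\alpha/L\le\hat\alpha_{ji}\le1-1/L$ and $\hat\mu_i\ge\mu/L$. Apply this reversal successively along the path from the old root to the new one. The means never change and each edge is reversed at most once, so the bounds persist. ∎

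## B Proof of Theorem 2

We combine Charlier polynomials with the classical projection property of scores under convolution. See Kontoyiannis, Harremoës, and Johnson (2005) for a Poisson version of that property.

**Lemma 1.** *Let $P_0,P_1$ be compound Poisson laws on count vectors, with finitely supported jump intensities satisfying $\nu_0(\mathbf e_i),\nu_1(\mathbf e_i)\ge\lambda>0$ for every $i$. Write $\Delta=F_1-F_0=\sum_{\mathbf k}\Delta_{\mathbf k}u^{\mathbf k}$ and $I_r=\sum_{|\mathbf k|\le r}\Delta_{\mathbf k}^2\,\mathbf k!/\lambda^{|\mathbf k|}$. Then*
$$H^2\le I_\infty/4,\qquad H^2\le2\sum_{\mathbf k}2^{|\mathbf k|}|\Delta_{\mathbf k}|.$$
*If the means agree and $\deg f\le r\le3$, then $(\mathbb E_1f-\mathbb E_0f)^2\le I_r\operatorname{Var}_0f$.*

*Proof.* Let $\Pi_y$ be the product Poisson law with means $\lambda+y_i$. Put $\Pi=\Pi_0$ and $\chi_{\mathbf k}=\partial_y^{\mathbf k}\Pi_y|_{y=0}/\Pi$. Differentiating the identity $\sum_x\Pi_y\Pi_{y'}/\Pi=e^{y\cdot y'/\lambda}$ shows that the $\chi_{\mathbf k}$ are orthogonal under $\Pi$, with squared norms $\mathbf k!/\lambda^{|\mathbf k|}$. Also,
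$$\sum_x\chi_{\mathbf k}(x)\Pi(x)(1+u)^x=u^{\mathbf k}e^{\lambda\sum_iu_i}.$$

Let $P_t$ have intensities $(1-t)\nu_0+t\nu_1$. It is the law of an independent sum $U+U_t$ with $U\sim\Pi$. Its derivative $\dot P_t$ has generating function $\Delta e^{F_t}$. Hence, with $\chi=\sum\Delta_{\mathbf k}\chi_{\mathbf k}$,
$$\dot P_t(x)/P_t(x)=\mathbb E[\chi(U)\mid U+U_t=x].$$
Jensen's inequality gives $\sum_x\dot P_t^2/P_t\le I_\infty$. Therefore $H\le\int_0^1\|\partial_t\sqrt{P_t}\|_2\,dt\le\sqrt{I_\infty}/2$.

Coupling the Poisson numbers of jumps of each type bounds the total variation distance by $\|\nu_1-\nu_0\|_1$. The intensities are the nonconstant coefficients of $F(z-1)$, so $\|\nu_1-\nu_0\|_1\le\sum2^{|\mathbf k|}|\Delta_{\mathbf k}|$. Since $H^2$ is at most twice the total variation distance, the second bound follows.

If the means agree, $\Delta^2$ has no terms of degree below four. Thus $e^{F_1}-e^{F_0}$ agrees through degree $r$ with $e^{F_0}\sum_{|\mathbf k|\le r}\Delta_{\mathbf k}u^{\mathbf k}$. These Taylor coefficients determine the integrals of polynomials of degree at most $r$, so
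$$\mathbb E_1f-\mathbb E_0f=\mathbb E\Big[f(U+U_0)\sum_{|\mathbf k|\le r}\Delta_{\mathbf k}\chi_{\mathbf k}(U)\Big].$$
The sum has mean zero and variance $I_r$. Cauchy–Schwarz finishes the proof. ∎

In both examples, $\nu(\mathbf e_i)=\mu_i\prod_j(1-\alpha_{ij})\ge\mu/2$, so we take $\lambda=\mu/2$. For the triangle, (2) shows that $\Delta$ has monomials of degrees two, three and four, with coefficients $O(\mu\alpha^3)$. For the diamond, (3) gives coefficients $O(\mu\alpha^4)$ in degree two and $O(\mu\alpha^2)$ in degrees three to five. Substituting into Lemma 1 proves Theorem 2. ∎

## C Proof of Theorem 3

An active probe is realized by a cluster that uses each edge of $E_B$ once and triggers nothing else. This cluster has at most four events, so it requires at most $4d$ failed triggers. Its intensity is at least $\mu A_BL^{-4d}$.

Now let $W$ contain $B$ and its parents. Consider a cluster whose counts on $W$ are nonzero and supported on $B$. Each of its events in $B$ is either the founder or is triggered from $W$, and hence from $B$. These events therefore form a tree containing the founder. The intensity of clusters containing a given tree is at most $L\mu$ times the product of the coefficients it uses. This proves (ii).

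For an inactive probe, no such tree has count vector $\mathbf k$. A nonadjacent pair or a collider path would need two founders. In a triangle, two events at $j$ require two directed paths from the founder to $j$, so $j$ must be the sink. This proves (i).

By (1), $q_W(\mathbf k)$ is bounded by a sum of weights of boundedly many forests of such trees, with total count vector $\mathbf k$. No edge of $G$ is used twice in a forest, since this would require two events at each of its endpoints. We have $|\mathbf k|=|E_B|+1$, so a forest using the edge set $E'$ has $1+|E_B|-|E'|$ trees. Its weight is at most
$$(L\mu)^{1+|E_B|-|E'|}\prod_{e\in E'}\alpha_e\lesssim\mu\prod_{e\in E_B}(\mu+\alpha_e).$$
This proves (iii). ∎

## D Proof of Theorem 4

### Outline of Proof

We match parent sets one vertex at a time. The induction carries only the equality of parent sets, so numerical errors do not accumulate. If the second model gives a vertex $v$ a parent outside the part already matched, the first model must contain two families of paths to the second model's parents of $v$. One family passes through $v$ and the other avoids it. Together they create overdispersion, as in the two-path cumulant of Qiao et al. (2024), which the second model cannot match.

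### Innovations

Scaling all noise rates scales all cumulants by the same factor, so we take $\mu=1$. Primes refer to the second model. We identify linear forms in $X$ that differ by a constant, and write $\langle\cdot,\cdot\rangle$ for covariance and $\kappa$ for the third cumulant.

A form is *short* if its coefficient vector has $\ell_1$ norm $O(1)$. Covariances of short forms differ between the models by $O(\eta)$. In case (b), their third cumulants differ by $O(c_*\alpha^2)$. Implicit constants do not depend on $c_*$.

Let $T_{uk}$ be the sum, over directed paths from $u$ to $k$, of the products of their coefficients, with $T_{kk}=1$. Define $r_u=X_u-\sum_s\alpha_{su}X_s$. Once centered, these innovations are martingale differences in any causal order, so they are orthogonal. We have
$$X_k=\sum_uT_{uk}r_u,\qquad \sum_uT_{uk}\le L,\qquad D_u:=\langle r_u,r_u\rangle=m_u-\sum_s\alpha_{su}^2m_s\in[1,L]. \tag{5}$$
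The middle bound follows from $m_k=\sum_u\mu_uT_{uk}$. In particular, all covariances of counts are nonnegative and $O(1)$.

Viewing $r_u$ as a coefficient vector, the inverse covariance matrix is $\sum_ur_ur_u^\top/D_u$. Its absolute row sums are $O(1)$, so $\langle x,x\rangle\gtrsim\|x\|_2^2$ for every form $x$.

**Lemma 2.** *For all vertices $x,y,v$, we have $|\kappa(X_x,X_y,r_v)|\lesssim T_{vx}+T_{vy}$.*

*Proof.* A third cumulant of innovations vanishes if its latest index occurs only once. If $w$ precedes $u$, then
$$\kappa(r_u,r_u,r_w)=\big\langle\operatorname{Var}(X_u\mid X_{Pa(u)}),r_w\big\rangle=D_w\sum_s\alpha_{su}(1-\alpha_{su})T_{ws}.$$
Also $|\kappa(r_u,r_u,r_u)|\le m_u$. Hence $|\kappa(r_u,r_u,r_w)|\le LT_{wu}$ for all $u,w$. Expanding by (5) bounds the cumulant in the statement by
$$L\sum_u\big(T_{vu}T_{ux}T_{uy}+T_{vx}T_{uy}T_{uv}+T_{vy}T_{ux}T_{uv}\big).$$
Now use $T_{vu}T_{ux}\le T_{vx}$ and (5). ∎

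### The Inductive Step

**Lemma 3.** *Assume (a) or (b), with $c_*$ small enough. Let $S$ be closed under taking parents in $G$, and let $J$ be the set of roots of $G$ in $S$. Let $v\notin S$ satisfy $\emptyset\ne Pa(v)\subseteq S$. Suppose that*

*(i) $Pa'(s)=Pa(s)$ for all $s\in S\setminus J$;*

*(ii) for each $j\in J$, either $Pa(v)\ne\{j\}$ or $T'_{vj}=0$.*

*Then $Pa'(v)=Pa(v)$.*

*Proof.* Put $\xi=\eta/\alpha\le c_*\alpha^2$.

**Step 1: In the second model, $v$ has almost no effect on $S$.** For $s\in S\setminus J$, the form $x=r_s-r'_s$ is supported on $Pa(s)$. It satisfies $\langle x,X_t\rangle=O(\eta)$ for $t\in Pa(s)$. Thus $\|x\|_2^2\lesssim\eta\|x\|_1$, and
$$\|r_s-r_s'\|_1=O(\eta). \tag{6}$$

Let $j\in J$ and $s\in Pa(v)\setminus\{j\}$. Put $\tilde r=r'_s$ if $s\notin J$, and $\tilde r=X_s=r_s$ otherwise. Both $\tilde r$ and $X_j-T'_{vj}X_v$ are nonnegative combinations of the $r'_u$. Therefore
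$$\langle\tilde r,X_j\rangle'\ge T'_{vj}\langle\tilde r,X_v\rangle'.$$
In the first model, $\langle r_s,X_j\rangle=0$ and $\langle r_s,X_v\rangle\ge\alpha_{sv}$. Using (6), we obtain
$$T'_{vj}\,\alpha_{sv}=O(\eta)\qquad(j\in J,\ s\ne j). \tag{7}$$
Together with (ii), this gives $T'_{vj}=O(\xi)$ for all $j\in J$.

By (i), a path of $G'$ from $v$ can enter $S$ only through $J$. Thus $T'_{vs}\le\sum_{j\in J}T'_{vj}T'_{js}=O(\xi)$ for $s\in S$. Since $T'_{vk}=0$ for $k\in Pa'(v)$, we conclude that
$$T'_{vx}=O(\xi)\quad\text{and}\quad\langle X_x,r'_v\rangle=O(\xi)\qquad\text{for }x\in S\cup Pa'(v). \tag{8}$$

**Step 2: Projection onto $S$.** Every form has a unique decomposition
$$x=\sum_{s\in S}b_s(x)X_s+Z(x),\qquad Z(x)\in\operatorname{span}\{r_u:u\notin S\},$$
whose two parts are orthogonal in the first model. The coefficient $b_s(X_k)$ is the total weight of the paths of $G$ from $s$ to $k$ that meet $S$ only at their start. Hence $\sum_sb_s(X_k)\le L$, and $Z_k:=Z(X_k)=\sum_{u\notin S}T_{uk}r_u$ is short.

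Let $Y=\sum_i\alpha'_{iv}X_i$, so that $r'_v=X_v-Y$. Define vectors indexed by $S$:
$$a_s=\alpha_{sv},\qquad g_s=b_s(r'_v)=a_s-b_s(Y),\qquad h_s=\langle r_s,r'_v\rangle/D_s.$$
Since $\sum_sg_sX_s=\sum_sh_sr_s$, we have
$$h_s=\sum_{t\in S}T_{st}g_t,\qquad g_s=h_s-\sum_{t\in Ch(s)\cap S}\alpha_{st}h_t.$$
Both $g$ and $h$ have $\ell_1$ norm $O(1)$. By (6) and the orthogonality of the $r'_u$ in the second model, $h_s=O(\eta)$ for $s\notin J$. For $j\in J$, we have $h_j=O(T'_{vj}+\eta)$. No child belongs to $J$, so
$$g_s=h_s+O(\eta)=O(\xi)\qquad(s\in S). \tag{9}$$

**Step 3: A small overdispersion.** Let $\Gamma$ be the covariance matrix of $X_S$ in the first model minus $\operatorname{diag}(m_s)$. Define
$$\mathcal E=\langle Y,Y\rangle-(a-g)^\top\Gamma(a-g)-\sum_i(\alpha'_{iv})^2m_i.$$
We claim that $\mathcal E=O(\eta)$. The formula for $D_v$ in (5), applied in each model, gives
$$\langle Y,Y\rangle-\sum_i(\alpha'_{iv})^2m_i=\langle X_v,X_v\rangle-m_v+O(\eta)=a^\top\Gamma a+O(\eta).$$
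Thus $\mathcal E=2a^\top\Gamma g-g^\top\Gamma g+O(\eta)$. Since $D_j=m_j$ for $j\in J$, Step 2 yields
$$(\Gamma g)_t=\sum_{s\in S}h_sD_sT_{st}-m_tg_t=\sum_{j\in J\setminus\{t\}}m_jh_jT_{jt}+O(\eta).$$
By (7), $h_ja_t=O(\eta)$ for $j\ne t$. The vector $a$ has at most $d$ nonzero entries, so (5) gives $a^\top\Gamma g=O(\eta)$. By (9),
$$g^\top\Gamma g=\sum_{j\in J}m_jh_j(h_j-g_j)+O(\eta)=O(\eta).$$
This proves the claim.

To interpret $\mathcal E$, form the *cut model* from the first model by deleting the edges inside $S$ and giving each $s\in S$ the noise rate $m_s$. All means, and all $D_u$ with $u\notin S$, are unchanged. Hence $\mathcal E$ is the variance of $Y$ in the cut model minus $\sum_i(\alpha'_{iv})^2m_i$.

A cluster contributes $\sum_\gamma\alpha'_{\mathrm{end}(\gamma),v}\mathbf 1\{\gamma\text{ is realized}\}$ to $Y$, where $\gamma$ ranges over the paths from its founder. The variance of $Y$ is the sum, over founding vertices, of the noise rate times the second moment of this contribution. The diagonal terms add up to $\sum_i(\alpha'_{iv})^2m_i$. So $\mathcal E$ is the sum of the nonnegative off-diagonal terms.

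From now on, fix $s\in Pa(v)$. Give each path of the cut model from $s$ to $i\in Pa'(v)$ the weight $\alpha'_{iv}$ times the product of its coefficients. The trivial path is included if $s\in Pa'(v)$. Two paths are jointly realized with probability at least the product of their probabilities. Therefore
$$W_1W_2\le\mathcal E=O(\eta) \tag{10}$$
whenever $W_1,W_2$ are the total weights of two disjoint families of these paths. By (9), all these paths together have weight $b_s(Y)=\alpha_{sv}+O(\xi)$.

**Step 4: Case (a).** Let $Q=Pa'(v)\setminus S$. If $Q$ is empty, then $g_t=\alpha_{tv}-\alpha'_{tv}$ for all $t\in S$. By (9), these differences are smaller than $\alpha$ in absolute value, and the lemma follows in both cases.

Suppose that $Q$ is nonempty. For $k\in Q$, (8) gives $\langle Z_k,r'_v\rangle=O(\xi)$. Since $Z_v=r_v$, this reads
$$D_vT_{vk}=\sum_{i\in Q}\alpha'_{iv}\langle Z_k,Z_i\rangle+O(\xi)\ge\alpha'_{kv}-O(\xi).$$
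Hence $T_{vk}\gtrsim\alpha$, and $\theta:=\sum_{k\in Q}\alpha'_{kv}T_{vk}\gtrsim\alpha^2$. Again by (8),
$$D_v(1-\theta)=\langle r_v,r'_v\rangle=\langle X_v,r'_v\rangle+O(\xi)=D'_v+O(\xi),$$
so $1-\theta\gtrsim1$.

The paths from $s$ that pass through $v$ have total weight $\alpha_{sv}\theta$. The others have total weight $\alpha_{sv}(1-\theta)+O(\xi)\gtrsim\alpha_{sv}$. By (10),
$$\alpha_{sv}^2\,\theta=O(\eta). \tag{11}$$
In case (a), this says $\alpha^4\lesssim c_*\alpha^4$, which is false for small $c_*$.

**Step 5: Case (b).** We continue with $Q\ne\emptyset$. Let $K_i$ be the number of events at $i$ in a cluster of the cut model founded at $s$. Then $\mathbb EK_i=b_s(X_i)$. Expanding $K$ in its own innovations gives, for $k,i\notin S$,
$$\operatorname{Cov}(K_k,K_i)=\sum_{u\notin S}T_{uk}T_{ui}\,\omega_u,\qquad \omega_u=\sum_x\alpha_{xu}(1-\alpha_{xu})b_s(X_x).$$
We have $b_s(X_u)/L\le\omega_u\le b_s(X_u)$ and $b_s(X_u)T_{ui}\le b_s(X_i)$. Consequently,
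$$0\le\operatorname{Cov}(K_k,K_i)\le Lb_s(X_i),\qquad\operatorname{Var}K_k\ge b_s(X_k)/L. \tag{12}$$
Since $Pa(v)\subseteq S$, we also have $\operatorname{Cov}(K_k,K_v)=\alpha_{sv}(1-\alpha_{sv})T_{vk}$.

The short form $\varphi=r_s/D_s-\sum_{t\in Ch(s)\cap S}\alpha_{st}r_t/D_t$ is supported on $S$. It satisfies $\langle\varphi,X_t\rangle=\mathbf 1\{t=s\}$ for $t\in S$. In the first model, $\mathbb E[Z_k\mid X_S]$ is constant. Moreover, $\operatorname{Cov}(X_k,X_i\mid X_S)$ is affine in $X_S$, with coefficient $\operatorname{Cov}(K_k,K_i)$ on $X_s$, because the events in $S$ reproduce independently. Therefore
$$\kappa(\varphi,Z_k,X_i)=\big\langle\varphi,\operatorname{Cov}(X_k,X_i\mid X_S)\big\rangle=\operatorname{Cov}(K_k,K_i),$$
which vanishes when $i\in S$.

For $k\in Q$, the short forms $\varphi$ and $Z_k$ are supported on $S\cup Pa'(v)$. Lemma 2 and (8) give $\kappa'(\varphi,Z_k,r'_v)=O(\xi)$. Comparing with the first model,
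$$\alpha_{sv}(1-\alpha_{sv})T_{vk}=\sum_{i\in Q}\alpha'_{iv}\operatorname{Cov}(K_k,K_i)+O(c_*\alpha^2). \tag{13}$$

Let $w_i=\alpha'_{iv}b_s(X_i)$ be the weight of the paths ending at $i\in Pa'(v)$, and let $i_*$ maximize it. Then $w_{i_*}\ge\alpha_{sv}/(2d)$, so (10) gives $\sum_{i\ne i_*}w_i=O(\xi)$. There are two possibilities.

- If $i_*\notin Q$, the right side of (13) is $O(c_*\alpha^2)$ by (12). The left side is $\gtrsim\alpha^2$.
- If $i_*\in Q$, take $k=i_*$. By (12), the right side of (13) is $\gtrsim\alpha_{sv}$. Hence $T_{vk}\gtrsim1$ and $\theta\gtrsim\alpha$. Now (11) says $\alpha^3\lesssim c_*\alpha^3$.

Both are impossible for small $c_*$, so $Q$ is empty. ∎

### Formal Proof of Theorem 4

By Remark 1, both models and all rerootings of the first lie in $\mathcal M(d,L^2,\alpha/L,\mu/L)$. After decreasing $c_*$, we may therefore apply Lemma 3 to any such rerooting.

Take an edge $\{j,v\}$ of a source tree of $G$, labelled so that $j$ precedes $v$ in a causal order of $G'$. Reroot at $j$ and apply Lemma 3 with $S=\{j\}$. Since $T'_{vj}=0$, we obtain $Pa'(v)=\{j\}$. Thus every source-tree edge occurs in $G'$, where it is the only edge entering its head. Each tree is therefore directed in $G'$ away from one vertex. Reroot $G$ at these vertices. All non-root vertices of the source trees now have the same parents in both graphs.

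Start with $S$ equal to the union of the source trees, and add the remaining vertices in a causal order of $G$. None of them has a root as its only parent, so Lemma 3 applies at every step. Hence $Pa'(v)=Pa(v)$ for every non-root $v$, and $G$ is a subgraph of $G'$.

Finally, suppose a root $j$ of $G$ has a parent $k$ in $G'$. Then $\langle X_j,X_k\rangle'\gtrsim\alpha$, so $m_jT_{jk}=\langle X_j,X_k\rangle>0$. This gives a directed path from $j$ to $k$ in $G$, and hence a cycle in $G'$. So the rerooted graph equals $G'$. ∎

## E Proof of Theorem 5

Let $N\ge C_1R\log(p/\delta)$ and $\tau=\log(p/\delta)/N$. We take $C_1$ large in terms of $d$ and $L$.

### Small Counts

Put $\rho=(\mu+\alpha)/\alpha^2\ge1/\alpha$. Then $R=\rho^3/\mu$ and $\tau\le\mu/(C_1\rho^3)\le1/C_1$.

For $|W|\le3d+3$, we have $\mathbb P(X_W=\mathbf 0)\ge\exp(-\sum_{i\in W}m_i)\gtrsim1$, so $q_W=O(1)$. By Bernstein's inequality and a union bound, with probability at least $1-\delta$,
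$$|\hat q_W(\mathbf l)-q_W(\mathbf l)|\lesssim\sqrt{q_W(\mathbf l)\tau}+\tau$$
for all such $W$ and all $|\mathbf l|\le4$. We work on this event.

By (1), for $|\mathbf k|\le4$ the intensity $\nu_W(\mathbf k)$ is a fixed linear combination of products $\prod_iq_W(\mathbf l_i)$ with $\sum_i\mathbf l_i=\mathbf k$. Each product is $O(q_W(\mathbf k))$. Indeed, when expanded in the nonnegative intensities, each of its monomials also occurs in $q_W(\mathbf k)$ with a positive coefficient.

In the error of an estimated product, a term with one error factor is therefore $O(\sqrt{q_W(\mathbf k)\tau}+\tau)$. A term with several error factors is $O(\tau)$. Thus
$$|\hat\nu_W(\mathbf k)-\nu_W(\mathbf k)|\lesssim\sqrt{q_W(\mathbf k)\tau}+\tau. \tag{14}$$

For a pair probe, $q_W(\mathbf k)\le\nu_W(\mathbf k)+L^2\mu^2$. Since $\tau\le\min\{\alpha^2,\mu\alpha\}/C_1$, the error in (14) is at most $\nu_W(\mathbf k)/4+c_0\mu\alpha/4$. By Theorem 3, nonadjacent pairs have $\hat w_{ij}\le c_0\alpha/4$, while edges satisfy
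$$c_0\alpha_e/2\le\hat w_e\le2L\alpha_e.$$
So the skeleton is correct. The threshold for a path or triangle probe then lies between $c\mu A_B$ and $c_0\mu A_B/2$.

For such a probe, (14) and Theorem 3(iii) give
$$\frac{|\hat\nu_W(\mathbf k)-\nu_W(\mathbf k)|}{\mu A_B}\lesssim\Big(\frac\tau\mu\prod_{e\in E_B}\frac{\mu+\alpha_e}{\alpha_e^2}\Big)^{1/2}+\frac{\tau}{\mu\alpha^3}\lesssim C_1^{-1/2},$$
because the product has at most three factors, each at most $\rho$. By Theorem 3, every probe is classified correctly.

### Large Counts

We first bound $M=\max_k\|X_k-m_k\|_6$, which is finite. Given its parents, $X_u$ is a sum of independent Bernoulli variables and a Poisson variable. Its conditional cumulants of order at most six are therefore $O(\lambda_u)$, where $\lambda_u=\mathbb E[X_u\mid X_{Pa(u)}]$. Jensen's inequality and $\mu>1$ give
$$\mathbb E(r_u-\mu_u)^6\lesssim\mathbb E(\lambda_u^3+\lambda_u)\lesssim(\mu+M)^3.$$
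By (5), $M\lesssim(\mu+M)^{1/2}$, and so $M\lesssim\sqrt\mu$. By Hölder's inequality, the three variables in (4) have variances $O(\mu)$, $O(\mu^2)$ and $O(\mu^3)$.

From $n\ge C\log(1/\delta')$ observations with variance $\sigma^2$, the median of means has error $O(\sigma\sqrt{\log(1/\delta')/n})$ with probability at least $1-\delta'$ (Lugosi and Mendelson 2019). Take $\delta'=\delta/(3p^3)$. With probability at least $1-\delta$, all means and covariances are estimated within $O(\mu\sqrt\tau)$, and all third cumulants within $O(\mu\sqrt{\mu\tau})$.

If $\mu<\alpha^{-4}$, then $\tau\le\alpha^6/C_1$ and $\mu\tau\le\alpha^4/C_1$. Otherwise $\tau\le\alpha^8/C_1$. In either case the true model meets the tolerances of Algorithm 1. Any other model in the class that meets them has the same pattern, by Theorem 4. ∎

## F Proof of Theorem 1

Theorem 5 gives the upper bound. For the lower bound, Theorem 2(i) shows that at every count level one of the two examples has $H^2\le C/R$, with $C$ absolute. Since $R\ge\alpha^{-4}$, we can choose $\alpha_0\le1/8$ so that $H^2\le1$.

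Take $n=\lfloor p/4\rfloor$ disjoint copies of this example, and make the remaining vertices isolated with noise rate $\mu$. Independently give each copy the law $P_0$ or $P_1$ with equal probability. All resulting models lie in the class, and their patterns are distinct.

By Le Cam's inequality (Tsybakov 2009, Chapter 2), the Bayes error for one copy from $N$ samples is at least
$$\tfrac14(1-H^2/2)^{2N}\ge\tfrac14e^{-2NH^2}.$$
The posterior factorizes over the copies, so any estimator recovers all of them with average probability at most $\exp(-\frac n4e^{-2NH^2})$. For this to be at least $1-\delta\ge e^{-2\delta}$, we need
$$2NH^2\ge\log\frac n{8\delta}\gtrsim\log\frac p\delta.$$
The last step uses $n\ge\max\{1,p/7\}$ and $\delta\le1/10$. Hence $N^*\gtrsim R\log(p/\delta)$. ∎
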